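\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{problem}[definition]{Problem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bproof}{\noindent Proof.\quad}
\newcommand{\fproof}{\hfill$\square$\bigskip}

\begin{document}

\title{Singular control of stochastic Volterra equations with unbounded
kernels and density-dependent prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
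\maketitle

\begin{abstract}
\noindent We study the control, under partial information, of the scalar equation
\[
X(t)=\phi(t)+\int_0^t b(t,s,X(s),u(s))ds+\int_0^t\sigma(t,s,X(s),u(s))dB(s)
+\int_{[0,t)}h(t,s)d\xi(s).
\]
All three kernels may be weakly singular. The control $u$ takes values in an
interval, and $\xi$ is a random measure of finite energy, paid at a price
$f_1(t,X(t))$. For $C^1$ coefficients with standard bounds we prove a necessary
maximum principle.

\noindent Our main result is a sufficient maximum principle in which the price
may depend on the state. It assumes that $-h$ is a completely monotone
convolution kernel, that the terminal reward is concave, and that the
Hamiltonian is concave up to a quadratic term. It covers two cases. In the
first, $b$ and $\sigma$ are smooth in $t$, the price is affine and discounted,
jumps of $\xi$ are paid at the mid-price, and the discount rate $\rho$ satisfies
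an explicit condition. In the second, the noise may be rough with index $H<1/2$,
the kernel $-h$ is fractional of order $\gamma<2H$, the price is concave with a
positive and H\"older regular slope along the candidate, and $\rho+1/T$ is
large, $T$ being the horizon.

\noindent Linear harvesting models show that the condition on $\rho$ and the
threshold $\gamma=2H$ are sharp. For linear harvesting with smooth drift and
diffusion and an explicit lower bound on $\rho$, we also prove that the
reflected forward--backward optimality system has a unique solution.
\end{abstract}

\paragraph{MSC(2020):} 60H20, 93E20, 49K45, 45D05, 91B76.

\paragraph{Keywords:} Stochastic maximum principle; singular control; stochastic
Volterra integral equation; completely monotone kernel; optimal harvesting.

\section{Introduction}

We begin with a harvesting model. Let the density of a population follow the
stochastic Volterra integral equation (SVIE)
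\begin{equation}\label{model}
X(t)=x_0+\int_0^t b_0(t,s)X(s)ds+\int_0^t\sigma_0(s)X(s)dB(s)
-\int_{[0,t)}k(t-s)d\xi(s).
\end{equation}
The measure $\xi$ is the harvest, and $k$ describes how its effect fades. The
choice $k\equiv1$ gives a permanent effect, and
$k_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ with $0<\gamma<1$ gives power-law
recovery. The income is $\int e^{-\rho t}X(t)d\xi(t)$ plus a terminal value.
Suppose that a strategy satisfies the first-order conditions. Is it optimal?

Agram, Labed, \O ksendal and Yakhlef \cite{ALOY} gave sufficient and necessary
maximum principles for singular control of SVIEs whose coefficients are $C^2$
in $t$. Their sufficient principle requires the Hamiltonian to be jointly
concave in the state and in $d\xi$. A function $F_0(x)+F_1(x)z$ has Hessian
determinant $-F_1'(x)^2$, so this requirement excludes every price that depends
on the state. For such prices they obtain only necessary conditions. These form
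a reflected forward--backward system, whose study is left open in
\cite[Remark 4.4]{ALOY}.

We improve both principles, for controls with finite moments.
\begin{itemize}
\item The sufficient principle (Theorem \ref{suff}) admits state-dependent
prices, and Hamiltonians that are not concave in the state. With smooth drift
and diffusion and an affine price, it holds for every completely monotone $k$
under an explicit condition on $\rho$, if jumps are paid at the mid-price. With
rough noise of index $H$ and a concave price with regular positive slope, it
holds for $k_\gamma$, $\gamma<2H$, if $\rho+1/T$ is large.
\item The necessary principle (Theorem \ref{nec}) admits weakly singular kernels
in the drift, in the noise and in front of $d\xi$. The existence of the adjoint
and derivative processes, assumed in \cite{ALOY}, is proved.
\item The thresholds are sharp (Theorem \ref{sharp}). Allow an exogenous term in
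the price. For constants $b_0\ge0$, $\sigma_0$ and $\rho>0$, the first-order
conditions for \eqref{model} are sufficient on all horizons exactly when
$\rho\ge2b_0+\sigma_0^2$, whatever the completely monotone kernel. For a linear
model with rough noise and $\gamma\ge2H$, they are sufficient for no $\rho$ and
no $T$.
\item The reflected system has a unique solution when $\rho$ exceeds an explicit
bound, jumps are paid at the mid-price and a final harvest is allowed (Theorem
\ref{exist}). We do not settle the undiscounted system of \cite{ALOY}.
\end{itemize}

Maximum principles for regular control of SVIEs are due to Yong \cite{Y} and to
Agram and \O ksendal \cite{AO}. Non-convex control sets are treated by Wang and
Yong \cite{WY} and, for singular kernels, by Hamaguchi \cite{H}. These papers
have no singular control; our control set, on the other hand, is convex. For
singular control without memory see \cite{CH,OS}.

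The closest results on state-dependent prices come from optimal execution.
Gatheral, Schied and Slynko \cite{GSS} use measures of finite energy for weakly
singular kernels in a deterministic problem. Stochastic problems with Volterra
kernels are solved in \cite{AN,ABD}, for absolutely continuous controls and
noise that the control does not affect. Ackermann, Kruse and Urusov \cite{AKU}
allow multiplicative noise in a stochastic differential equation, and rewrite
the cost by It\^o's formula. For $k\equiv1$, our Proposition \ref{reg} is a form
of their computation. For general $k$ we invert the kernel and use convexity,
an idea familiar from fractional evolution equations \cite{Z}. Lee \cite{L}
relates complete positivity of the kernel to the absence of price manipulation.
What is new here, to our knowledge, is the estimate of the feedback of the
control through the noise when the state is not a semimartingale, together with
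its sharp limits.

Section 2 contains two energy inequalities. Section 3 derives the maximum
principles, and Section 4 returns to harvesting. Two technical lemmas are proved
in the Appendix.

\section{Volterra integrals and energy inequalities}

Let $B$ be a Brownian motion on $(\Omega,\F,\PP)$ with augmented filtration
$\mathbb F=\{\F_t\}$. Let $V$ be a separable Hilbert space. We write $\LL^m(V)$
for the progressive $V$-valued processes with $\E\int_0^T|v|^mdt<\infty$, and
$\LL^m=\LL^m(\R)$. Processes vanish at negative times. For a fixed $\rho\ge0$ put
\[
\|v\|^2=\E\int_0^Te^{-\rho t}|v(t)|^2dt,\qquad\lambda=\rho+1/T,\qquad
\Delta_rv(t)=v(t)-v(t-r).
\]

Fix $H\in(0,1/2)$ and measurable deterministic $V$-valued kernels $K_1,K_2$ with
\begin{equation}\label{K}
|K_j(t,s)|\le L(t-s)^{H-1/j},\qquad
|K_j(t+r,s)-K_j(t,s)|\le Lr^{1/2}(t-s)^{H-1/j-1/2}
\end{equation}
for $0\le s<t<t+r\le T$. Define
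\[
I_1v(t)=\int_0^t\langle K_1(t,s),v(s)\rangle ds,\qquad
I_2v(t)=\int_0^t\langle K_2(t,s),v(s)\rangle dB(s).
\]
One example is $V=\R$, $K_j(t,s)=(t-s)^{H-1/j}$. Another is the \emph{regular
case}: $V=\R\times L^2(0,T)$ and $K_1=K_2=(1,\one_{(s,t]})$. It satisfies
\eqref{K} for every $H<1/2$. A coefficient that is $C^1$ in $t$ can be written as
\begin{equation}\label{lift}
b(t,s,x,u)=\big\langle K_1(t,s),
\big(b(s,s,x,u),\one_{(s,T]}\partial_tb(\cdot,s,x,u)\big)\big\rangle,
\end{equation}
so the regular case contains the dynamics of \cite{ALOY}. In this case the
stochastic Fubini theorem gives, for $v=(v^0,v^1)$,
\begin{equation}\label{ito}
I_2v(t)=\int_0^tv^0(s)dB(s)+\int_0^t\int_0^rv^1(s)(r)\,dB(s)\,dr,
\end{equation}
and $I_1v$ has the same form with $ds$ in place of $dB(s)$.

\begin{lemma}\label{volt}
(i) With $C=C(L,H)$, for $j=1,2$ and all $r>0$,
\[
\|I_jv\|\le C\lambda^{-H}\|v\|,\qquad
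\|\Delta_rI_jv\|+\|\one_{(T-r,T]}I_jv\|\le Cr^H\|v\|.
\]
(ii) Let $m>1/H$, or let $m=2$ in the regular case. For $v\in\LL^m(V)$, the
process $I_jv$ has a continuous modification, and
\begin{equation}\label{sup}
\E\sup_{t\le T}|I_jv(t)|^m\le C\,\E\int_0^T|v|^mdt.
\end{equation}
\end{lemma}

We fix such an $m$, taking $m=2$ in the regular case, and always use the
continuous modifications.

Next, fix a completely monotone kernel
\[
k(t)=\int_{[0,\infty)}e^{-zt}\mu(dz),\qquad\mu\ne0,\qquad\int_0^1k(t)dt<\infty,
\]
with $k(0)=\mu([0,\infty))\le\infty$. For positive random measures on $[0,T]$ put
\[
(k*\xi)(t)=\int_{[0,t)}k(t-s)d\xi(s),\qquad
\mathcal E(\xi,\zeta)=\E\iint k(|t-s|)d\xi(s)d\zeta(t).
\]
Each $e^{-z|t|}$ is positive semidefinite, so
$\mathcal E(\xi,\zeta)^2\le\mathcal E(\xi,\xi)\mathcal E(\zeta,\zeta)$. Also
$\mathcal E(\xi,\xi)\ge k(T)\E[\xi([0,T])^2]$. If $k(0)=\infty$, a measure of
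finite energy $\mathcal E(\xi,\xi)$ has no atoms, and we read every term
``$k(0)\times$ atom'' as zero.

We call $\xi$ adapted if $t\mapsto\xi([0,t])$ is adapted. Let $\mathcal M$ be
the set of differences of $\mathbb F$-adapted positive measures $\xi$ with
finite energy and $k*\xi\in\LL^2$.

The Laplace transform $\widehat k$ is a Stieltjes function. The reciprocal of a
nonzero Stieltjes function is a Bernstein function \cite[Theorem 7.3]{SSV}.
Thus
\[
\Phi(z):=1/\widehat k(z)=\nu_0z+\int_{(0,\infty]}(1-e^{-zr})\nu(dr),
\]
with $\nu_0\ge0$ and a positive measure $\nu$ that integrates $1\wedge r$. For
$k=k_\gamma$, $\gamma<1$, we have $\nu_0=0$ and
$\nu(dr)=\gamma r^{-1-\gamma}dr/\Gamma(1-\gamma)$. If $v\in C_c^\infty(0,\infty)$
and $P=k*v$, then $P$ and $P'$ are bounded, and comparison of Laplace transforms
gives
\begin{equation}\label{inv}
v=\nu_0P'+\int_{(0,\infty]}\Delta_rP\,\nu(dr),\qquad\Delta_\infty P:=P.
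\end{equation}

To apply this to $\eta\in\mathcal M$, let $\chi\in C_c^\infty(0,1)$ be a
probability density and $\chi_\varepsilon=\varepsilon^{-1}\chi(\cdot/\varepsilon)$.
Set $P=k*\eta$, $v_\varepsilon=\chi_\varepsilon*\eta$ and
$P_\varepsilon=k*v_\varepsilon=\chi_\varepsilon*P$. These processes are adapted,
$\sup_t(|P_\varepsilon|+|P_\varepsilon'|)\in L^2(\PP)$, and
$P_\varepsilon\to P$ in $\LL^2$.

\begin{lemma}\label{smooth}
Let $\eta\in\mathcal M$ have no atom at $T$. Let $a,N$ be continuous processes
on $[0,T]$, with $a$ bounded and $\E\sup N^2<\infty$. Then
\[
\lim_{\varepsilon\to0}\E\int_0^Ta(N-P_\varepsilon)v_\varepsilon dt
=\E\int a(N-P)d\eta-\frac{k(0)}2\E\sum_ta(t)\eta(\{t\})^2 .
\]
\end{lemma}

The first energy inequality holds for every $k$.

\begin{proposition}\label{reg}
Let $N(t)=\int_0^tn_1ds+\int_0^tn_2dB$, where $\|n_1\|\le\beta M$,
$\|n_2\|\le L_\sigma M$ and $0\le\beta<\rho$. Put
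\begin{equation}\label{const}
\Lambda=\tfrac12\Phi(\rho-\beta),\qquad A=\frac{\beta+L_\sigma^2}{\rho-\beta}.
\end{equation}
Then for $\eta\in\mathcal M$ and $Y=N-k*\eta$,
\[
\E\int e^{-\rho t}Yd\eta-\frac{k(0)}2\E\sum_te^{-\rho t}\eta(\{t\})^2
\le\Lambda\big(AM^2-\|Y\|^2\big).
\]
\end{proposition}

\bproof By continuity we may take $\beta>0$. We may also assume that $\eta$ has
no atom at $T$. Indeed, if $k$ is bounded, replace $T$ by $T+1$ and extend
$n_1,n_2,\eta$ by zero. This keeps the left side and does not decrease $\|Y\|$.
By Lemma \ref{smooth} it is then enough to treat $d\eta=v\,dt$, with
$v=v_\varepsilon$ and $P=P_\varepsilon$.

Let $Z_r(t)=Y(t-r)+N(t)-N(t-r)$, so that $\Delta_rP=Z_r-Y$. Then
\[
Y\Delta_rP\le\tfrac12(Z_r^2-Y^2).
\]
For fixed $t$, $Z_r(t)$ is the value at $s=t$ of the It\^o process
$z(s)=Y(t-r)+N(s)-N(t-r)$, $s\ge t-r$. We have
$\frac d{ds}\E z^2\le\beta\E z^2+\E[n_1^2/\beta+n_2^2]$, hence
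\[
\E Z_r(t)^2\le e^{\beta r}\E Y(t-r)^2
+\int_{t-r}^te^{\beta(t-s)}\E[n_1(s)^2/\beta+n_2(s)^2]ds.
\]
Multiplying by $e^{-\rho t}$ and integrating, we get
\[
\|Z_r\|^2\le e^{-(\rho-\beta)r}\|Y\|^2+(1-e^{-(\rho-\beta)r})AM^2.
\]
Therefore
\[
\E\int_0^Te^{-\rho t}Y\Delta_rP\,dt\le\tfrac12(1-e^{-(\rho-\beta)r})(AM^2-\|Y\|^2).
\]
Letting $r\to\infty$ gives the same bound for $r=\infty$. Dividing by $r$ and
letting $r\to0$ gives the bound for $P'$, with the factor $(\rho-\beta)/2$.
Insert these bounds into \eqref{inv}. \fproof

In the second inequality $N$ need not be a semimartingale, and the weight is
random. We say that $\alpha$ is a \emph{regular slope} if it is continuous and
adapted, and
\begin{equation}\label{slope}
1/L\le\alpha\le L,\qquad
\E[|\alpha(t)-\alpha(s)|^2\,|\,\F_s]\le L^2(t-s)^{2H}\quad(s\le t).
\end{equation}

\begin{proposition}\label{rough}
Let $k=k_\gamma$ with $0<\gamma<2H$, let $\lambda\ge1$, and let $\alpha$ be a
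regular slope. Let $N=I_1v_1+I_2v_2$ with $v_j\in\LL^m(V)$, and put
$M=\|v_1\|+\|v_2\|$. Then for $\eta\in\mathcal M$ and $P=k*\eta$,
\[
\E\int e^{-\rho t}\alpha(N-P)d\eta\le
-\delta\lambda^\gamma\|P\|^2+C\lambda^{\gamma-2H}(M^2+\|P\|^2),
\]
where $\delta,C>0$ depend only on $L,H,\gamma$.
\end{proposition}

\bproof By Lemma \ref{smooth} we may again take $d\eta=v\,dt$, with
$v=v_\varepsilon$ and $P=P_\varepsilon$. Extend $\alpha$ and $N$ as constants
after $T$. Put
\[
w(t)=e^{-\rho t}\one_{t\le T},\qquad a=w\alpha,\qquad
\mathcal D=\int\|\Delta_rP\|^2\nu(dr)<\infty.
\]
Note that $w(t+r)\le w(t)w(r)$ and $w(r)\le e^{1-\lambda r}$. By scaling, every
$\nu$-integrable $F$ satisfies
\begin{equation}\label{march}
(2-2^\gamma)\int Fd\nu=\int\big(2F(r)-F(2r)\big)\nu(dr).
\end{equation}
This is the identity behind Marchaud's formula with second differences
\cite[\S5]{SKM}.

\emph{Step 1.} For $r\ge2/\lambda$ we have
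$\|P(\cdot-r)\|^2\le w(r)\|P\|^2\le e^{-1}\|P\|^2$, so
$\|\Delta_rP\|\ge\|P\|/3$. Hence
\begin{equation}\label{poinc}
\lambda^\gamma\|P\|^2\le C\mathcal D.
\end{equation}

\emph{Step 2.} With $G=P^2$ we have $2P\Delta_rP=(\Delta_rP)^2+\Delta_rG$.
Moreover
\[
\E\int a\Delta_rG\,dt=\E\int(w(t)-w(t+r))\alpha(t)G(t)dt-F(r)\ge-F(r),
\]
where
\[
F(r)=\E\int w(t+r)G(t)(\alpha(t+r)-\alpha(t))dt.
\]
The other two terms in this identity are $O(r)$, so $F(r)=O(r)$. Since $F=0$
for $r>T$, it is $\nu$-integrable. Split $\alpha(t+2r)-\alpha(t)$ at $t+r$ and
shift $t$ in one of the two parts. This gives
\[
2F(r)-F(2r)=\E\int\big[w(t+r)\Delta_rG(t)+(w(t+r)-w(t+2r))G(t)\big]
(\alpha(t+r)-\alpha(t))dt.
\]
The bracket is $\F_t$-measurable. Its second term is nonnegative and has the
same $dt$-integral as its first. So \eqref{slope} yields
\[
|2F(r)-F(2r)|\le2Lr^H\E\int w(t+r)|\Delta_rG|dt\le4Lr^Hw(r)\|P\|\,\|\Delta_rP\|.
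\]
As $\gamma<2H$, we have $\int r^{2H}w(r)^2\nu(dr)\le C\lambda^{\gamma-2H}$. By
\eqref{inv}, \eqref{march} and the Cauchy--Schwarz inequality,
\begin{equation}\label{s2}
\E\int aPv\,dt\ge\frac{\mathcal D}{2L}-C\lambda^{\gamma/2-H}\|P\|\mathcal D^{1/2}.
\end{equation}

\emph{Step 3.} Let $W=aN$ and $F_1(r)=\E\int W\Delta_rP\,dt$. Then
\[
|2F_1(r)-F_1(2r)|=\Big|\E\int_0^T(W(t)-W(t+r))\Delta_rP(t)dt\Big|
\le\varpi(r)\|\Delta_rP\|,
\]
where $\varpi(r)^2=\E\int_0^Te^{\rho t}|W(t+r)-W(t)|^2dt$. Clearly
$\varpi(r)\le C\|N\|$. For $t+r\le T$ write
\[
W(t+r)-W(t)=a(t+r)\Delta_rN(t+r)+N(t)(a(t+r)-a(t)).
\]
Conditioning on $\F_t$ in the last term, we find
\[
\varpi(r)\le C\big(\|\Delta_rN\|+\|\one_{(T-r,T]}N\|+(r^H+\rho r)\|N\|\big).
\]
For $r\le1/\lambda$ we have $\rho r\lambda^{-H}\le r^H$. So Lemma \ref{volt}(i)
gives $\varpi(r)\le CM(r\wedge\lambda^{-1})^H$ for all $r$. By \eqref{inv} and
\eqref{march},
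\begin{equation}\label{s3}
\Big|\E\int aNv\,dt\Big|\le C\lambda^{\gamma/2-H}M\mathcal D^{1/2}.
\end{equation}
Combine \eqref{s2} and \eqref{s3} with Young's inequality, and then use
\eqref{poinc}. \fproof

\section{Maximum principles}

The controller observes a subfiltration $\mathbb G=\{\mathcal G_t\}$ of
$\mathbb F$ that satisfies the usual conditions. The state equation is
\begin{equation}\label{state}
X(t)=\phi(t)+I_1[\bb(\cdot,X,u)](t)+I_2[\bs(\cdot,X,u)](t)+\int_{[0,t)}h(t,s)d\xi(s).
\end{equation}
Thus $b(t,s,x,u)=\langle K_1(t,s),\bb(s,x,u)\rangle$ and
$\sigma(t,s,x,u)=\langle K_2(t,s),\bs(s,x,u)\rangle$. With
$X(T+)=X(T)+h(T,T)\xi(\{T\})$, the reward is
\[
J(u,\xi)=\E\Big[\int_0^Tf_0(t,X,u)dt+\int_{[0,T]}f_1(t,X)d\xi+g(X(T+))
-\frac12\sum_tc(t)\xi(\{t\})^2\Big].
\]
The function $c\ge0$ is bounded and deterministic. It fixes how jumps are paid.
The choice $c=0$ pays them at the price before the jump, as in \cite{ALOY}.

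Our standing assumptions are the following.
\begin{itemize}
\item $\phi$ is continuous and adapted, and $\E\sup|\phi|^m<\infty$.
\item $\bb,\bs,f_0,f_1$ are progressive and $g$ is $\F_T$-measurable. All are
$C^1$ in $(x,u)\in\R^2$.
\item The derivatives of $\bb,\bs,f_1$ are bounded by $L$, and those of $f_0$ by
$L(1+|x|+|u|)$. Also $|g'|\le\Theta$ for some $\Theta\in L^2(\PP)$.
\item $\bb(\cdot,0,0),\bs(\cdot,0,0)\in\LL^m(V)$, $f_0(\cdot,0,0)\in\LL^1$,
$\sup_t|f_1(t,0)|\in L^2(\PP)$ and $g(0)\in L^1(\PP)$.
\item $h$ is jointly measurable, progressive in $(t,\omega)$ and Borel in $s$,
and $|h(t,s)|\le Lk(t-s)$.
\end{itemize}

Let $U$ be an interval, possibly a point. Let $\mathcal A$ be the set of
$\mathbb G$-progressive $U$-valued processes in $\LL^m$. Let $\K_0$ be the set
of $\mathbb G$-adapted positive measures on $[0,T]$ with
\[
\mathcal E(\xi,\xi)<\infty,\qquad k*\xi\in\LL^m,\qquad
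\E\Big[\Theta\int_{[0,T]}k(T-s)d\xi(s)\Big]<\infty,
\]
where $0\cdot\infty=0$. For bounded $k$ and $m=2$ this just says that
$\E[\xi([0,T])^2]<\infty$. The admissible class $\K$ is one of three convex
cones: $\K_0$, its elements with no atom at $T$ (as in \cite{ALOY}), or its
elements with no atoms.

A property holds \emph{quasi-everywhere} (q.e.) if it holds
$d\zeta\,d\PP$-a.e.\ for every $\zeta\in\K$. It then holds $dt\,d\PP$-a.e. Mutual
energies are finite, so the last integral in \eqref{state} converges absolutely
q.e. It also converges at $T$ on $\{\Theta>0\}$, and $g$ is constant on
$\{\Theta=0\}$. We give divergent integrals the value zero.

\begin{problem}
Maximise $J(u,\xi)$ over $(u,\xi)\in\mathcal A\times\K$.
\end{problem}

\subsection{Hamiltonian, adjoint equation and switching process}

For $p,q\in V$ define the Hamiltonian
\[
\Ham(t,x,u,p,q)=f_0(t,x,u)+\langle p,\bb(t,x,u)\rangle+\langle q,\bs(t,x,u)\rangle.
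\]
Let $m'=m/(m-1)$, and let $\pi$ be a signed random measure on $[0,T]$ with total
variation in $L^{m'}(\PP)$. By \eqref{sup} there is a unique
$I_j^*\pi\in\LL^{m'}(V)$ with
\[
\E\int I_jv\,d\pi=\E\int_0^T\langle I_j^*\pi,v\rangle dt
\quad\text{for all }v\in\LL^m(V).
\]

Fix $(\hat u,\hat\xi)\in\mathcal A\times\K$ with state $\hat X$. Subscripts
$x,u$ denote derivatives along this pair, and $g'=g'(\hat X(T+))$. The adjoint
equation is
\begin{equation}\label{adj}
p=I_1^*\pi,\qquad q=I_2^*\pi,\qquad
\pi(dt)=\Ham_x(t)dt+f_{1,x}(t)d\hat\xi(t)+g'\delta_T(dt).
\end{equation}

\begin{lemma}\label{wp}
Equation \eqref{state} has a unique solution in $\LL^m$, and $J$ is finite.
Equation \eqref{adj} has a unique solution $(p,q)\in\LL^{m'}(V)^2$.
\end{lemma}

\bproof For $\varphi\in\LL^m$ consider the map
$X\mapsto\varphi+I_1[\bb(\cdot,X,u)]+I_2[\bs(\cdot,X,u)]$. Take two inputs that
agree on $[0,t_0]$. By \eqref{sup}, the map multiplies their $\LL^m$-distance on
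$[t_0,t_0+\tau]$ by at most $C\tau^{1/m}$. Finitely many contraction steps give a
unique fixed point, which is Lipschitz in $(\varphi,u)$. We take the right side
of \eqref{state} as the pointwise version of $X$. Apart from the $d\xi$-integral
it is continuous, with supremum in $L^m(\PP)$. So $J$ is finite by the
definition of $\K_0$.

The same argument shows that $1-\mathcal L$ is invertible on $\LL^m$, where
$\mathcal LZ=I_1[\bb_xZ]+I_2[\bs_xZ]$. The bound on the inverse is uniform over
all coefficients bounded by $L$. Put $\pi_0=f_{1,x}d\hat\xi+g'\delta_T$. In terms
of $y=\Ham_x$, equation \eqref{adj} is equivalent to
\[
(1-\mathcal L^*)y=f_{0,x}+\langle I_1^*\pi_0,\bb_x\rangle+\langle I_2^*\pi_0,\bs_x\rangle ,
\]
which has a unique solution in $\LL^{m'}$. \fproof

Define
\begin{align*}
\Psi(t)={}&f_1(t,\hat X(t))-c(t)\hat\xi(\{t\})+h(T,t)g'\\
&+\int_t^Th(s,t)\Ham_x(s)ds+\int_{(t,T]}h(s,t)f_{1,x}(s)d\hat\xi(s).
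\end{align*}
For $\zeta\in\K$, each term is absolutely integrable against $d\zeta\,d\PP$. For
the last two, the bounds are $L\,\E\int|\Ham_x|(k*\zeta)ds$ and
$L^2\mathcal E(\hat\xi,\zeta)$. The \emph{switching process} $S$ is the
$\mathbb G$-optional projection of $\Psi^+$ minus that of $\Psi^-$. Optional
projection preserves expected integrals against adapted increasing processes
\cite[VI.57]{DM}. So $S$ is defined q.e., and $\E\int\Psi d\zeta=\E\int Sd\zeta$
for $\zeta\in\K$.

\begin{definition}
The pair $(\hat u,\hat\xi)$ is an \emph{extremal} if
\begin{align}
&\E[\Ham_u(t)|\mathcal G_t]\,(v-\hat u(t))\le0\quad\text{for all }v\in U,
\quad dt\,d\PP\text{-a.e.},\label{maxu}\\
&S\le0\quad\text{q.e.},\qquad S=0\quad d\hat\xi\,d\PP\text{-a.e.}\label{maxxi}
\end{align}
\end{definition}

Let $\eta$ be a difference of elements of $\K$, let $v_1,v_2\in\LL^m(V)$, and put
$Y(t)=I_1v_1(t)+I_2v_2(t)+\int_{[0,t)}h(t,s)d\eta(s)$. Equation \eqref{adj} and
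Fubini's theorem give the duality formula
\begin{multline}\label{dual}
\E\Big[\int_0^T\Ham_xYdt+\int f_{1,x}Yd\hat\xi+g'Y(T+)
+\int\big(f_1(t,\hat X)-c(t)\hat\xi(\{t\})\big)d\eta\Big]\\
=\E\int_0^T\big(\langle p,v_1\rangle+\langle q,v_2\rangle\big)dt+\E\int Sd\eta .
\end{multline}

\begin{remark}\label{compare}\rm
In the regular case let $\bar p(t)=\E[\pi([t,T])|\F_t]$, and let $\bar q$ be the
integrand in the martingale representation of $\pi([0,T])$. Then
\[
\bar p(t)=g'+\int_t^T\Ham_xds+\int_{[t,T]}f_{1,x}d\hat\xi-\int_t^T\bar q\,dB.
\]
Write $\E[D_t\bar p(s)|\F_t]$ for the integrand in the martingale representation
of $\bar p(s)$. Integrating \eqref{ito} against the adapted measure $\pi$ gives
\[
p(t)=\big(\bar p(t),\one_{(t,T]}\E[\bar p(\cdot)|\F_t]\big),\qquad
q(t)=\big(\bar q(t),\one_{(t,T]}\E[D_t\bar p(\cdot)|\F_t]\big).
\]
By \eqref{lift}, $\Ham$ is the $\F_t$-conditional expectation of the $dt$-part
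of the Hamiltonian in \cite{ALOY}. If $c=0$ and $h$ is deterministic and $C^1$,
then for $t<T$
\[
S(t)=\E\Big[f_1(t,\hat X(t))+h(t,t)\bar p(t+)
+\int_t^T\partial_sh(s,t)\bar p(s)ds\,\Big|\,\mathcal G_t\Big].
\]
So \eqref{maxxi} extends the variational inequalities of \cite{ALOY}.
\end{remark}

\subsection{The sufficient principle}

\begin{theorem}[Sufficient maximum principle]\label{suff}
Let $(\hat u,\hat\xi)$ be an extremal. Assume that $g$ and $f_1(t,\cdot)$ are
concave. Assume that, for some $\kappa_1,\kappa_2\ge0$, the map
\begin{equation}\label{semi}
(x,u)\mapsto\Ham(t,x,u,p(t),q(t))-e^{-\rho t}(\kappa_1x^2-\kappa_2u^2)
\end{equation}
is concave on $\R\times U$, $dt\,d\PP$-a.e. Then $(\hat u,\hat\xi)$ is optimal in
each of the following cases.
\begin{enumerate}
\item[(a)] The price $f_1$ does not depend on $x$, and $\kappa_1=0$.

\item[(b)] We are in the regular case, $h(t,s)=-k(t-s)$ and
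$f_1(t,x)=f_1(t,0)+e^{-\rho t}x$. If elements of $\K$ can have atoms, then
$c(t)\ge k(0)e^{-\rho t}$. The functions $b(t,t,\cdot)$, $\sigma(t,t,\cdot)$,
$\partial_tb(t,s,\cdot)$, $\partial_t\sigma(t,s,\cdot)$ have Lipschitz constants
$L_b,L_\sigma,L_b',L_\sigma'$ in $(x,u)$. Finally $\rho>0$ and, with $\Lambda,A$
from \eqref{const},
\[
\beta:=L_b+\frac{2L_b'}{\rho}+\frac{L_\sigma'}{\sqrt\rho}<\rho,\qquad
\kappa_1\le\Lambda(1-A),\qquad\kappa_2\ge\Lambda A.
\]

\item[(c)] We have $k=k_\gamma$ with $0<\gamma<2H$, and $h(t,s)=-k(t-s)$. The
process $\alpha(t)=e^{\rho t}\partial_xf_1(t,\hat X(t))$ is a regular slope,
$\kappa_2>0$, and $\rho+1/T\ge\lambda_0$. Here $\lambda_0$ depends only on
$L,H,\gamma,\kappa_1,\kappa_2$.
\end{enumerate}
\end{theorem}

Case (a) extends the sufficient principle of \cite{ALOY} to unbounded kernels.
In (b), the choice $c(t)=k(0)e^{-\rho t}$ pays a jump at the mean of the prices
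before and after it. In (c), the slope condition is automatic for the affine
price of (b); for a nonlinear price it is a hypothesis on $\hat X$. If $U$ is a
point, the conditions on $\kappa_2$ are void. If $\bb,\bs$ are affine in $(x,u)$,
then \eqref{semi} is a condition on $f_0$ alone.

\medskip
\bproof Let $(u,\xi)$ be admissible with state $X$. Put $Y=X-\hat X$,
$\tilde u=u-\hat u$ and $\eta=\xi-\hat\xi$. A tilde over a coefficient denotes
its value along $(X,u)$ minus its value along $(\hat X,\hat u)$, with $p,q$
fixed. We split the income as
\[
f_1(t,X)d\xi-f_1(t,\hat X)d\hat\xi
=(\tilde f_1-f_{1,x}Y)d\xi+f_{1,x}Yd\eta+f_{1,x}Yd\hat\xi+f_1(t,\hat X)d\eta.
\]
Formula \eqref{dual} with $v_1=\tilde\bb$ and $v_2=\tilde\bs$ then gives the
identity
\begin{align}
J(u,\xi)-J(\hat u,\hat\xi)={}&\E\int_0^T(\tilde\Ham-\Ham_xY)dt+\E\int Sd\eta\nonumber\\
&+\E\int(\tilde f_1-f_{1,x}Y)d\xi+\E[\tilde g-g'Y(T+)]+Q,\label{ident}
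\end{align}
where
\[
Q=\E\int f_{1,x}Yd\eta-\frac12\E\sum_tc(t)\eta(\{t\})^2 .
\]
The second term in \eqref{ident} is nonpositive by \eqref{maxxi}. The third and
fourth are nonpositive by concavity, since $\xi\ge0$. By \eqref{semi},
\[
\tilde\Ham-\Ham_xY\le\Ham_u\tilde u+e^{-\rho t}(\kappa_1Y^2-\kappa_2\tilde u^2),
\]
and $\E\int\Ham_u\tilde u\,dt\le0$ by \eqref{maxu}. Hence
\begin{equation}\label{red}
J(u,\xi)-J(\hat u,\hat\xi)\le\kappa_1\|Y\|^2-\kappa_2\|\tilde u\|^2+Q.
\end{equation}
In case (a) we have $Q\le0$, and we are done. In the other cases $Y=N-P$, where
$N=I_1\tilde\bb+I_2\tilde\bs$ and $P=k*\eta$.

\emph{Case (b).} By \eqref{ito}, $N$ is an It\^o process with
\[
n_1(t)=\tilde b(t,t)+\int_0^t\partial_t\tilde b(t,s)ds
+\int_0^t\partial_t\tilde\sigma(t,s)dB(s),\qquad n_2(t)=\tilde\sigma(t,t).
\]
Let $M^2=\|Y\|^2+\|\tilde u\|^2$. By Young's convolution inequality and the It\^o
isometry, the three terms of $n_1$ have norms at most $L_bM$, $2L_b'M/\rho$ and
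$L_\sigma'M/\sqrt\rho$. Also $\|n_2\|\le L_\sigma M$. Proposition \ref{reg} gives
\begin{equation}\label{Qb}
Q\le-\Lambda(1-A)\|Y\|^2+\Lambda A\|\tilde u\|^2 .
\end{equation}
So the right side of \eqref{red} is nonpositive.

\emph{Case (c).} Here $M=\|\tilde\bb\|+\|\tilde\bs\|\le C(\|Y\|+\|\tilde u\|)$.
By Lemma \ref{volt}(i), $\|Y\|\le\|P\|+C\lambda^{-H}M$. For large $\lambda$ it
follows that $\|Y\|\le2\|P\|+C\lambda^{-H}\|\tilde u\|$. By Proposition
\ref{rough}, the right side of \eqref{red} is then at most
\[
\big(8\kappa_1+C\lambda^{\gamma-2H}-\delta\lambda^\gamma\big)\|P\|^2
+\big(C\kappa_1\lambda^{-2H}+C\lambda^{\gamma-2H}-\kappa_2\big)\|\tilde u\|^2.
\]
Both coefficients are negative for large $\lambda$. \fproof

\subsection{The necessary principle}

The converse needs only the standing assumptions. In particular there is no
concavity, no sign or smoothness condition on $h$, and no relation between $k$
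and $H$.

\begin{theorem}[Necessary maximum principle]\label{nec}
Let $(\hat u,\hat\xi)$ and $(u,\xi)$ be admissible, $\tilde u=u-\hat u$ and
$\eta=\xi-\hat\xi$. Then
\begin{equation}\label{der}
\frac d{d\varepsilon}J(\hat u+\varepsilon\tilde u,\hat\xi+\varepsilon\eta)
\Big|_{\varepsilon=0+}=\E\int_0^T\Ham_u\tilde u\,dt+\E\int Sd\eta .
\end{equation}
This is nonpositive for all admissible $(u,\xi)$ if and only if
$(\hat u,\hat\xi)$ is an extremal. In particular, every optimal pair is an
extremal.
\end{theorem}

\bproof Let $X^\varepsilon$ be the perturbed state and
$Z^\varepsilon=(X^\varepsilon-\hat X)/\varepsilon$. Let $Z\in\LL^m$ solve
\[
Z(t)=I_1[\bb_xZ+\bb_u\tilde u](t)+I_2[\bs_xZ+\bs_u\tilde u](t)+\int_{[0,t)}h(t,s)d\eta(s).
\]
The process $Z^\varepsilon$ solves the same equation, with the derivatives
averaged over the segment from $(\hat X,\hat u)$ to
$(X^\varepsilon,\hat u+\varepsilon\tilde u)$. Since $X^\varepsilon\to\hat X$ in
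$\LL^m$, these averages converge boundedly and in measure. The uniform bound in
the proof of Lemma \ref{wp} gives $Z^\varepsilon\to Z$ in $\LL^m$. The
$d\eta$-integrals in the two equations coincide, so \eqref{sup} yields
\begin{equation}\label{unif}
\E\sup_t|Z^\varepsilon(t)-Z(t)|^m\to0 .
\end{equation}

The quotient $(f_1(t,X^\varepsilon)-f_1(t,\hat X))/\varepsilon$ differs by at
most $L\sup|Z^\varepsilon-Z|$ from
$(f_1(t,\hat X+\varepsilon Z)-f_1(t,\hat X))/\varepsilon$. The latter tends to
$f_{1,x}Z$ and is dominated by $L|Z|$. Finite energy makes $|Z|$ integrable
against $(d\hat\xi+d\xi)\,d\PP$. Together with \eqref{unif}, this shows that the
income term has derivative
\[
\E\int f_{1,x}Zd\hat\xi+\E\int f_1(t,\hat X)d\eta.
\]
The terminal term is handled in the same way, with the majorant
$\Theta|Z(T+)|$. The averaged derivatives of $f_0$ converge in $\LL^2$, and the
jump term is a polynomial in $\varepsilon$. So the derivative of $J$ is
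\[
\E\Big[\int_0^T(f_{0,x}Z+f_{0,u}\tilde u)dt+\int f_{1,x}Zd\hat\xi+g'Z(T+)
+\int\big(f_1(t,\hat X)-c(t)\hat\xi(\{t\})\big)d\eta\Big].
\]
Formula \eqref{dual} with $Y=Z$ turns this into \eqref{der}.

For an extremal, \eqref{der} is clearly nonpositive. Conversely, suppose that it
is always nonpositive. Take $\eta=0$ and $\tilde u=(v-\hat u)\one_O$, where $O$
is $\mathbb G$-progressive and $v$ runs through a countable dense subset of $U$.
This gives \eqref{maxu}. Now take $\tilde u=0$. For $\zeta\in\K$ the measure
$d\eta=\one_{\{S>0\}}d\zeta$ lies in $\K$, so $S\le0$ q.e. Finally
$\eta=-\hat\xi$ gives $\E\int Sd\hat\xi\ge0$, which completes \eqref{maxxi}.
\fproof

\section{Application to harvesting with density-dependent prices}

In this section there is no regular control, and $\K=\K_0$. The reward is
\begin{equation}\label{Jh}
J(\xi)=\E\Big[\theta X(T+)+\int_{[0,T]}\big(e^{-\rho t}X(t)+\psi(t)\big)d\xi(t)
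-\frac{k(0)}2\sum_te^{-\rho t}\xi(\{t\})^2\Big].
\end{equation}
Here $0\le\theta=\Theta\in L^2(\F_T)$. The exogenous price $\psi$ is continuous
and adapted, with $\E\sup\psi^2<\infty$. As in \cite{ALOY}, the sign of $X$ is not
constrained.

Let $Y^\eta$ solve the state equation with $x_0=0$ and with a signed measure
$\eta$ in place of $\xi$. The last term of \eqref{ident} is the quadratic form
\[
Q(\eta)=\E\int e^{-\rho t}Y^\eta d\eta-\frac{k(0)}2\E\sum_te^{-\rho t}\eta(\{t\})^2 .
\]

\subsection{Solution of the reflected forward--backward system}

Consider \eqref{model} with deterministic $b_0,\sigma_0$. Assume that $b_0$ is
$C^1$ in $t$ and that $b_0,\partial_tb_0,\sigma_0$ are bounded. By Remark
\ref{compare}, $\xi\in\K$ is an extremal exactly when there are
$\bar p,\bar q\in\LL^2$ with
\begin{equation}\label{sys}
\begin{cases}
\bar p(t)=\theta+\int_t^Ty(s)ds+\int_{[t,T]}e^{-\rho s}d\xi(s)-\int_t^T\bar q(s)dB(s),\\[3pt]
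y(t)=b_0(t,t)\bar p(t)+\sigma_0(t)\bar q(t)+\int_t^T\partial_sb_0(s,t)\E[\bar p(s)|\F_t]ds,\\[3pt]
S\le0\ \text{q.e.},\qquad S\,d\xi=0.
\end{cases}
\end{equation}
Here $S$ is the $\mathbb G$-optional projection of
\[
e^{-\rho t}X(t)+\psi(t)-\theta k(T-t)-\int_t^Tk(s-t)y(s)ds
-\int_{[t,T]}k(s-t)e^{-\rho s}d\xi(s).
\]
For $k\equiv1$, $\psi=0$ and $\mathbb G=\mathbb F$, the last line of \eqref{sys}
reads $\bar p\ge e^{-\rho t}X$ and $(\bar p-e^{-\rho t}X)d\xi=0$. This is the
discounted form of the reflection in \cite[Section 4.1]{ALOY}.

\begin{theorem}\label{exist}
Suppose that $\rho>0$ and
\[
\rho>2\sup_t|b_0(t,t)|+\frac4\rho\sup_{t,s}|\partial_tb_0(t,s)|+\sup_t\sigma_0(t)^2 .
\]
Then, for every $T$, $k$ and $\mathbb G$ as above, the system \eqref{model},
\eqref{sys} has exactly one solution $(\xi,X,\bar p,\bar q)\in\K\times(\LL^2)^3$.
The measure $\xi$ is the unique maximiser of \eqref{Jh}.
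\end{theorem}

\bproof The hypothesis says that $\beta<\rho$ and $A<1$. By Theorems
\ref{suff}(b) and \ref{nec}, extremals and maximisers coincide. By Lemma
\ref{wp}, $\xi$ determines $X,\bar p,\bar q$. It remains to show that $J$ has
exactly one maximiser.

Proposition \ref{reg} gives $Q(\eta)\le-\delta\|Y^\eta\|^2$ with
$\delta=\Lambda(1-A)>0$, as in \eqref{Qb}. Since $J-Q$ is affine, $J$ is concave
and
\begin{equation}\label{par}
J\Big(\frac{\xi+\xi'}2\Big)-\frac{J(\xi)+J(\xi')}2=-\frac14Q(\xi-\xi')
\ge\frac\delta4\|Y^\xi-Y^{\xi'}\|^2 .
\end{equation}
Let $N^\eta=Y^\eta+k*\eta$. By \eqref{sup}, $\E\sup|N^\eta|^2\le C\|Y^\eta\|^2$.

\emph{Uniqueness.} Let $\eta$ be the difference of two maximisers. By
\eqref{par}, $Q(\eta)=0$ and $\|Y^\eta\|=0$. So $N^\eta=0$, and $k*\eta=0$ a.e.
By \eqref{inv}, all $v_\varepsilon$ vanish on $[0,T]$, hence $\eta=0$ on $[0,T)$.
If $k$ is bounded, $Q(\eta)=0$ then excludes an atom at $T$.

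\emph{Existence.} Let $X^0$ be the unharvested state, and put
\[
\mathcal E_\rho(\xi)=\frac12\E\iint e^{-\rho(t\vee s)}k(|t-s|)d\xi(s)d\xi(t),\qquad
\mathcal T(\xi)=\E\Big[\theta\int k(T-s)d\xi(s)\Big].
\]
Then $Q(\xi)=\E\int e^{-\rho t}N^\xi d\xi-\mathcal E_\rho(\xi)$ and
\begin{equation}\label{dec}
J(\xi)=\E\Big[\theta(X^0+N^\xi)(T)+\int\big(\psi+e^{-\rho t}(X^0+N^\xi)\big)d\xi\Big]
-\mathcal E_\rho(\xi)-\mathcal T(\xi).
\end{equation}
As $\E[\xi([0,T])^2]\le C\mathcal E_\rho(\xi)$, we have
$Q(\xi)\le C\|Y^\xi\|^2-\mathcal E_\rho(\xi)/2$. A convex combination with
$Q(\xi)\le-\delta\|Y^\xi\|^2$ gives
$Q(\xi)\le-2\delta'(\|Y^\xi\|^2+\mathcal E_\rho(\xi))$ for some $\delta'>0$. Hence
\begin{equation}\label{coer}
J(\xi)\le C-\delta'\big(\|Y^\xi\|^2+\mathcal E_\rho(\xi)\big)-\mathcal T(\xi).
\end{equation}

Let $\xi_n$ be a maximising sequence. We use convex combinations, as in
\cite{Ka}. By \eqref{coer}, the functions $\xi_n([0,t])$ are bounded in
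$L^2(\PP\otimes(dt+\delta_T))$. By Mazur's lemma and the concavity of $J$, we may
assume that they converge in this space and almost everywhere. Then, almost
surely, $\xi_n$ converges weakly to a measure $\xi$ on $[0,T]$. It is
$\mathbb G$-adapted because $\mathbb G$ is right-continuous. The integrands in
$\mathcal E_\rho$ and $\mathcal T$ are nonnegative and lower semicontinuous. So
Fatou's lemma gives
\[
(\mathcal E_\rho+\mathcal T)(\xi)\le\liminf_n(\mathcal E_\rho+\mathcal T)(\xi_n)<\infty.
\]

By \eqref{par}, $Y^{\xi_n}$ is Cauchy in $\LL^2$, and so is
$k*\xi_n=N^{\xi_n}-Y^{\xi_n}$. Its limit is $k*\xi$, because
$s\mapsto\int_s^Tk(t-s)f(t)dt$ is continuous for continuous $f$. Thus $\xi\in\K$,
$Y^{\xi_n}\to Y^\xi$ in $\LL^2$, and $\E\sup|N^{\xi_n}-N^\xi|^2\to0$. The total
masses converge in $L^2(\PP)$, so the first expectation in \eqref{dec} converges.
Therefore $J(\xi)\ge\lim_nJ(\xi_n)$. \fproof

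\subsection{Sharpness of the thresholds}

Take $\mathbb G=\mathbb F$ and $\theta=0$. We say that \emph{sufficiency holds}
if, for every exogenous price $\psi$, every extremal of \eqref{Jh} is optimal.

\begin{theorem}\label{sharp}
(i) Consider \eqref{model} with constants $b_0\ge0$ and $\sigma_0$, with
$\rho>0$, and with any kernel $k$ as in Section 2. Sufficiency holds for all $T$
if and only if
\[
\rho\ge2b_0+\sigma_0^2.
\]
(ii) Let $0<H<1/2$, $0<\gamma\le1$, $\sigma_0\ne0$, $k=k_\gamma$ and
\[
X(t)=x_0+\sigma_0\int_0^t(t-s)^{H-1/2}X(s)dB(s)-(k*\xi)(t).
\]
If $\gamma<2H$, sufficiency holds whenever $\rho+1/T$ is large enough. If
$\gamma\ge2H$, it fails for all $\rho\ge0$ and $T>0$.
\end{theorem}

\bproof The positive statements are cases (b) and (c) of Theorem \ref{suff},
with $\kappa_1=0$.

For the negative ones take $d\hat\xi=dt$. Equation \eqref{adj} is then solved by
a deterministic $\pi=(y(t)+e^{-\rho t})dt$ and $q=0$. In (i),
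$y(t)=b_0\int_t^T(y(s)+e^{-\rho s})ds$; in (ii), $y=0$. The choice
\[
\psi(t)=\int_t^Tk(s-t)(y(s)+e^{-\rho s})ds-e^{-\rho t}\hat X(t)
\]
is allowed and gives $S\equiv0$. So $\hat\xi$ is an extremal.

Write $Y^v,Q(v)$ for $d\eta=v\,dt$. For progressive $v$ with $|v|\le1$, identity
\eqref{ident} gives $J(\hat\xi+v\,dt)-J(\hat\xi)=Q(v)$. The form $Q$ is continuous
on $\LL^m$. By truncation and scaling, it is enough to find $v\in\LL^m$ with
$Q(v)>0$.

\emph{(i)} Let $\rho<\bar\rho:=2b_0+\sigma_0^2$ and $T\ge2$. Put
$v_1=\one_{[0,1]}$, $P_1=k*v_1$ and $Y_1=Y^{v_1}$. Variation of constants gives
\[
Y_1(t)=-y_1(t)+\sigma_0\int_0^te^{b_0(t-s)}Y_1(s)dB(s),\qquad
y_1(t)=P_1(t)+b_0\int_0^te^{b_0(t-s)}P_1(s)ds.
\]
Solving the resulting linear equation for the second moment, we get
\[
\E Y_1(t)^2=y_1(t)^2+\sigma_0^2\int_0^te^{\bar\rho(t-s)}y_1(s)^2ds
\ge\delta e^{\bar\rho t}\qquad(t\ge1)
\]
for some $\delta>0$. The lower bound comes from the integral if $\sigma_0\ne0$.
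Otherwise $b_0>0$, and it comes from $y_1(t)^2$.

Let $v_2=Y_1\one_{[T-1,T]}$. Then $\|v_2\|\to\infty$ as $T\to\infty$. The process
$Y^{v_2}$ vanishes before $T-1$. Gronwall's lemma on an interval of length one
gives $|Q(v_2)|\le C\|v_2\|^2$, with $C$ independent of $T$. For
$\varepsilon=1/(2C)$,
\[
Q(v_1+\varepsilon v_2)=Q(v_1)+\varepsilon\|v_2\|^2+\varepsilon^2Q(v_2)
\ge Q(v_1)+\frac{\|v_2\|^2}{4C}.
\]
Since $Q(v_1)$ does not depend on $T$, this is positive for large $T$.

\emph{(ii)} Let $\gamma\ge2H$, so that $k(t)\le Ct^{2H-1}$ on $(0,T]$. Put
\[
K(t)=t^{H-1/2},\qquad P_0=k*1,\qquad
\varphi(t)=\varepsilon t^{-H-1/2}\one_{[\tau,T/2]}(t).
\]
A beta integral shows that $k*\varphi\le C\varepsilon K$, uniformly in $\tau>0$.
Fix $\varepsilon$ so that $k*\varphi\le K/2$. Define the Gaussian process
\[
v(t)=1-\sigma_0\int_0^{t\wedge T/2}P_0(s)\varphi(t-s)dB(s).
\]
It belongs to $\LL^m$. We have $\E Y^v=-P_0$ and
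\[
Y^v(t)=-P_0(t)+\sigma_0\int_0^t\big[K(t-s)Y^v(s)
+\one_{s\le T/2}P_0(s)(k*\varphi)(t-s)\big]dB(s).
\]
The It\^o isometry now gives
\[
Q(v)=-\int_0^Te^{-\rho t}P_0dt+\sigma_0^2\int_0^{T/2}e^{-\rho s}P_0(s)^2ds
\int_\tau^{T/2}e^{-\rho t}\varphi\,(K-k*\varphi)dt .
\]
On $[\tau,T/2]$ we have $\varphi(K-k*\varphi)\ge\varepsilon/(2t)$. Hence
$Q(v)\to\infty$ as $\tau\to0$. \fproof

\begin{remark}\rm
In these examples the data are affine in $x$. So concavity in $x$ and in $\xi$
separately does not give sufficiency.

The condition on $c$ in Theorem \ref{suff}(b) cannot be dropped either. Take
$k\equiv1$, $b_0=\sigma_0=0$ and $c=0$, with $\hat\xi$ and $\psi$ as in the last
proof. Then \eqref{ident} gives
$J(T\delta_0)-J(\hat\xi)=\int_0^Te^{-\rho t}(T-t)dt>0$ for every $\rho$.
\end{remark}

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{volt}.} Consider an integral of type $I_j$
whose kernel is bounded in norm by $d(t-s)$. By the Burkholder--Davis--Gundy and
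Young inequalities, its operator norm on $\LL^m$ is at most $C\|d\|_{L^j(0,T)}$.
For the norm $\|\cdot\|$ it is at most $\|e^{-\rho\,\cdot/2}d\|_{L^j(0,T)}$.

(i) Take $d(\tau)=L\tau^{H-1/j}$, and use $e^{-\rho\tau}\le e^{1-\lambda\tau}$ on
$[0,T]$. This gives the first bound. By \eqref{K}, the kernel of $\Delta_rI_j$ is
dominated by
\[
d_r(\tau)=\begin{cases}
L\tau^{H-1/j},&\tau\le r,\\
2L(\tau-r)^{H-1/j}\min\{1,(r/(\tau-r))^{1/2}\},&\tau>r.
\end{cases}
\]
Since $0<H<1/2$, we have $\|d_r\|_{L^j(0,\infty)}=Cr^H$.

For the boundary term with $j=2$, use the It\^o isometry and
$\int_{s\vee(T-r)}^T|K_2(t,s)|^2dt\le Cr^{2H}$. For $j=1$, split $\tau^{H-1}$ at
$\tau=r$. The first part has $L^1$-norm $Cr^H$. The second has $L^2$-norm
$Cr^{H-1/2}$, so it maps $L^2$ to $L^\infty$ with that norm. Restriction to an
interval of length $r$ contributes the factor $r^{1/2}$. Apply these bounds
pathwise to $e^{-\rho s/2}|v(s)|$.

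(ii) In the regular case, use \eqref{ito} and Doob's inequality. Now let
$m>1/H$. We have
\[
\E\int_0^T|\Delta_rI_jv|^mdt\le Cr^{mH}\E\int_0^T|v|^mdt.
\]
So $I_j$ is bounded from $\LL^m(V)$ to $L^m(\Omega;W^{\varsigma,m}(0,T))$ for
$1/m<\varsigma<H$. This Sobolev space embeds in $C[0,T]$. Hence $I_jv$ agrees
$dt\,d\PP$-a.e.\ with a continuous process satisfying \eqref{sup}. By H\"older's
inequality,
\[
\E|\Delta_rI_jv(t)|^j\le\|d_r^j\|_{L^{m/(m-j)}}\Big(\E\int_0^T|v|^mds\Big)^{j/m}
=O(r^{j(H-1/m)}).
\]
So $I_jv$ is continuous in probability, and the continuous process is a
modification of it. \fproof

\noindent\textbf{Proof of Lemma \ref{smooth}.} The measure $v_\varepsilon dt$ is
the image of $d\eta(t)\chi(x)dx$ under $(t,x)\mapsto t+\varepsilon x$. As $\eta$
has no atom at $T$, dominated convergence gives
$\E\int_0^TaNv_\varepsilon dt\to\E\int aNd\eta$.

Next, $\int_0^TaP_\varepsilon v_\varepsilon dt=\int R_\varepsilon(z)\mu(dz)$, where
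\[
R_\varepsilon(z)=\int a(t+\varepsilon x)e^{-z(t-s+\varepsilon(x-y))}
\one_{\{s+\varepsilon y<t+\varepsilon x\le T\}}\chi(x)\chi(y)\,dx\,dy\,d\eta(s)\,d\eta(t).
\]
We have $\iint_{y<x}\chi(x)\chi(y)dxdy=1/2$. So bounded convergence gives
\[
R_\varepsilon(z)\to\iint_{s<t}a(t)e^{-z(t-s)}d\eta(s)d\eta(t)
+\frac12\sum_ta(t)\eta(\{t\})^2 .
\]
The kernel $e^{-z|t-s|}$ is positive semidefinite and translation invariant. The
Cauchy--Schwarz inequality for two translates of $|\eta|$ therefore yields
\[
|R_\varepsilon(z)|\le\sup|a|\iint e^{-z|t-s|}d|\eta|(s)d|\eta|(t).
\]
The right side is $\mu\otimes\PP$-integrable, because $|\eta|$ has finite energy.
Dominated convergence in $(z,\omega)$ finishes the proof. \fproof

\end{document}
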